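\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Coarser Nets for Certifying Discrete-Time Control Barrier Functions, and Their Asymptotic Optimality under Local Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete-time Control Barrier Function (CBF) can be certified from finitely many noise-free samples if a Euclidean Lipschitz bound $L$ of the dynamics is known. We give a test that contains the sampling-density bound of Mulagaleti and Del Prete as a special case and needs no further prior information. Its resolution is governed by the defect $L^2I-A^\top A$ of an affine model that is checked only at the samples. For sampled-data systems with Lipschitz increments and a margin proportional to the time step, the sample count becomes independent of the step. We then let the margin vanish, assuming smoothness and nondegeneracy where it does. If this happens only inside the safe set, we determine the least number of samples with its exact leading constant, and approach it with an adaptive algorithm. If it may also happen on the boundary, then in dimension at least two the algorithm is asymptotically optimal up to a dimensional factor.
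\end{abstract}

\section{Introduction}
The safety of a control system is commonly established by exhibiting an invariant set that avoids the unsafe states~\cite{Blanchini}. Control Barrier Functions (CBFs) describe such sets through one inequality, in continuous~\cite{Ames} or discrete time~\cite{Agrawal}. A CBF that has been learned from data is known to satisfy this inequality at finitely many states only, and it has to be certified at all the others.

Lipschitz continuity is a standard means of doing so; see~\cite{Nejati} and the survey~\cite{Survey}. Mulagaleti and Del Prete~\cite{MD} proved that the samples may thin out towards the interior of the safe set, and asked for tighter probabilistic sample bounds. In~\cite{Strong}, invariant sets are built by propagating one ball per sample. In these methods, each state is certified by a single sample. Several samples are combined in~\cite{Nair}, where quadratic Lipschitz constraints are intersected by convex optimization. Other approaches save samples through additional prior knowledge, such as monotonicity~\cite{Alavi}, a Lipschitz matrix~\cite{Hokanson}, or a Lipschitz bound on the error of a nominal model~\cite{Milanese}.

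The closest lower bounds concern certified optimization of scalar Lipschitz functions. Bachoc, Cesari and Gerchinovitz~\cite{Bachoc} characterized its cost by an integral, up to a logarithm that Zhao~\cite{Zhao} has since removed. These bounds are non-asymptotic and need no differentiability. For noise-free samples, they leave a gap that is exponential in the dimension and diverges as the slope of the function approaches its known bound. An exact constant is obtained in~\cite{Zhao} for noisy samples and the maximum norm. These results do not determine the cost of certifying a CBF, because a sample of the dynamics reveals a whole successor state.

Our main contribution is a test that uses this additional information (Proposition~\ref{prop:main}). It applies to all Lipschitz systems and barrier functions, and it reduces to \cite[Prop.~2]{MD} when a free matrix parameter is set to zero. We quantify the gain in three ways, with $n$ denoting the state dimension.

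First, consider a sampled-data system with step $\tau$, Lipschitz increments and a margin of order $\tau$. The test needs $O(1)$ samples as $\tau\to0$. If the increments are $O(\tau)$ and the safe set has a flat face or borders a convex obstacle, every single-sample test needs $\Omega(\tau^{-(n-1)/2})$ samples. The test of~\cite{MD}, with synthesis rate at most $1/2$, then needs $\Omega(\tau^{-(n-1)})$ (Proposition~\ref{prop:step}).

Second, we let the margin tend to zero. We assume that the barrier function is $C^1$ and nondegenerate, and that near the states where the margin vanishes the dynamics are $C^1$ with Jacobian norm below the known bound (Assumption~\ref{ass}). If these states are interior, we find the exact asymptotics of the smallest certificate. An adaptive algorithm approaches it within any factor greater than one, and randomized certifiers with error probability at most $1/3$ can save only a factor $O(n\log n)$ (Proposition~\ref{prop:sharp}).

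Third, if these states may lie on the boundary and $n\ge2$, the same algorithm is asymptotically optimal up to a factor that depends only on $n$ (Proposition~\ref{prop:boundary}). Both guarantees for the algorithm require a sufficiently fine initial grid. Throughout, we count evaluations of the dynamics, and not computations on the known barrier function.

\section{Problem Statement}
We consider the closed-loop system
\begin{align}
x^+=f(x):=\mathbf f(x,u(x)),
\end{align}
where $u(x)$ is a given admissible control law. The map $f:\R^n\to\R^n$ is known to be $L$-Lipschitz, and it can be evaluated exactly at any point. Norms are Euclidean or spectral, $\B$ is the closed unit ball, and $|\B|$ is its volume.

The candidate $h:\R^n\to\R$ is known and $L_h$-Lipschitz, and $S:=\{x:h(x)\le0\}$ is nonempty and compact. Given $\bar\alpha\in[0,1]$, we define
\begin{align*}
\Phi(x,y)&:=h(y)-(1-\bar\alpha)h(x),\\
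m(x)&:=-\Phi(x,f(x)).
\end{align*}
The \emph{margin} $m$ has the Lipschitz bound $L_m:=L_hL+(1-\bar\alpha)L_h$. The barrier condition, which implies invariance of $S$, is $m\ge0$ on $S$.

\begin{definition}
A finite set $\D\subset\R^n$ is a \emph{certificate} if every $L$-Lipschitz map $g$ that equals $f$ on $\D$ satisfies $\Phi(x,g(x))\le0$ for all $x\in S$. The least size of a certificate is denoted by $N^*$.
\end{definition}

A deterministic procedure that never accepts wrongly can accept only after sampling a certificate. It therefore uses at least $N^*$ samples.

We recall \cite[Prop.~2]{MD}. Take levels $\min h=\gamma_0<\dots<\gamma_q=0$, and let $\D_i\subset C_i$ be an $\epsilon_i$-net of $C_i=\{\gamma_{i-1}\le h\le\gamma_i\}$. Suppose that, for some $\alpha\in[0,\bar\alpha]$ and $\delta\ge0$,
\begin{align}\label{eq:sampled}
h(f(\bar x))\le(1-\alpha)h(\bar x)-\delta,\qquad\forall\,\bar x\in\D_i.
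\end{align}
Then $\bigcup_i\D_i$ is a certificate if, for all $i$,
\begin{align}\label{eq:old}
\epsilon_i\le\frac{\delta+(\bar\alpha-\alpha)|\gamma_i|}{L_m}.
\end{align}
The numerator is a lower bound on $m$ over $\D_i$.

\begin{problem}\label{prob}
(\textbf{Verification}) Relax~\eqref{eq:old} without assuming more about $f$. (\textbf{Complexity}) Determine $N^*$, and find a certificate of comparable size from evaluations of $f$ alone.
\end{problem}

\section{Verification problem}
In this section we treat the first part of Problem~\ref{prob}. Two pairs $(x,y)$ can lie on the graph of an $L$-Lipschitz map only if their difference satisfies $\|\Delta x\|^2-\|\Delta y\|^2/L^2\ge0$. Hyperbolic rotations, or Lorentz boosts, preserve this quadratic form. We apply one that makes the sampled graph nearly horizontal, and carry out the Lipschitz argument in the new coordinates. The rotation itself is classical, and its use here is akin to Minty's parameterization of monotone maps~\cite{Minty}.

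\subsection{Verification framework}
For an affine map $a(x)=Ax+a_0$ with $\|A\|<L$, let $B:=A/L$, $\beta:=\|B\|<1$, and
\begin{align}\label{eq:PW}
P:=(I-B^\top B)^{1/2},\qquad W:=(I-BB^\top)^{1/2}.
\end{align}
The singular value decomposition gives $BP=WB$. We assign to a pair $(x,y)$ the coordinates
\begin{align*}
e(x,y)&:=W^{-1}(y-a(x))/L,\\
\xi(x,y)&:=Px-B^\top e(x,y).
\end{align*}
Differences of pairs satisfy $\Delta y/L=B\Delta x+W\Delta e$. Hence
\begin{align}\label{eq:form}
\|\Delta x\|^2-\|\Delta y\|^2/L^2=\|\Delta\xi\|^2-\|\Delta e\|^2,
\end{align}
as both sides equal $\|P\Delta x\|^2-2\Delta e^\top BP\Delta x-\|W\Delta e\|^2$. The inverse transformation is
\begin{align}\label{eq:inverse}
\begin{aligned}
\Delta x&=P^{-1}(\Delta\xi+B^\top\Delta e),\\
\Delta y&=LW^{-1}(B\Delta\xi+\Delta e).
\end{aligned}
\end{align}

\begin{definition}
A \emph{patch} consists of a set $C\subseteq S$, an affine map $a$ as above, a finite set $\D$, and scalars $\epsilon,\eta\ge0$ such that, with $R:=\epsilon+(1+\beta)\eta$,
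\begin{align}
&\|e(\bar x,f(\bar x))\|\le\eta,\quad\forall\,\bar x\in\D,\label{eq:res}\\
&\min_{\bar x\in\D}\|P(z-\bar x)\|\le\epsilon,\quad\forall\,z\in C\oplus\beta RP^{-1}\B.\label{eq:net}
\end{align}
\end{definition}

Both conditions can be read off the samples. Since $\|P\|\le1$, a net in the norm $\|P\cdot\|$ may be coarser than a Euclidean one. It is much coarser in the directions that $A$ stretches by nearly $L$.

\begin{proposition}\label{prop:encl}
Consider a patch, an $L$-Lipschitz map $g$ that equals $f$ on $\D$, and $x\in C$. Then $\|e(x,g(x))\|\le R$. Moreover, for some $\bar x\in\D$, the difference between $(x,g(x))$ and $(\bar x,f(\bar x))$ satisfies
\begin{align}\label{eq:near}
\|\Delta e\|\le\|\Delta\xi\|\le\epsilon+\beta\eta.
\end{align}
\end{proposition}
\begin{proof}
Write $e=e(x,g(x))$, and let $e'$ be its projection onto $R\B$. Applying~\eqref{eq:net} to $z=x-P^{-1}B^\top e'$ gives $\bar x\in\D$ with $\|P(x-\bar x)-B^\top e'\|\le\epsilon$. With $\bar e=e(\bar x,f(\bar x))$, we have
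\[
\Delta\xi=\big(P(x-\bar x)-B^\top e'\big)-B^\top(e-e')+B^\top\bar e.
\]
The left side of~\eqref{eq:form} is nonnegative, so
\[
\|e\|-\eta\le\|\Delta e\|\le\|\Delta\xi\|\le\epsilon+\beta\|e-e'\|+\beta\eta.
\]
If $\|e\|>R$, this gives $\|e\|-R\le\beta(\|e\|-R)$, which contradicts $\beta<1$. Thus $e=e'$, and both claims follow.
\end{proof}

The sample used in this proof depends on the hypothetical successor $g(x)$ as well as on $x$. Different samples therefore exclude different successors of the same state.

The constant that replaces $L_m$ is
\begin{align}\label{eq:Lambda}
\begin{aligned}
\Lambda:=\sup\big\{&\|P^{-1}(A^\top\nu-\mu)\|\\
&+\|W^{-1}(L\nu-B\mu)\|\big\}.
\end{aligned}
\end{align}
Here $\nu\in\partial h(y)$ and $\mu\in(1-\bar\alpha)\partial h(x)$, where $\partial$ is the Clarke gradient. The pair $(x,y)$ ranges over those whose coordinates $\xi$ and $e$ are both within $\epsilon+\beta\eta$ of the coordinates of some pair $(\bar x,f(\bar x))$, $\bar x\in\D$.

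\begin{proposition}\label{prop:main}
Consider patches $i=1,\dots,q$ with $\bigcup_iC_i=S$. The set $\bigcup_i\D_i$ is a certificate if each patch satisfies one of the conditions
\begin{align}
&\max_{\|v\|\le R_i}\Phi(x,a_i(x)+LW_iv)\le0,\quad\forall\,x\in C_i,\label{eq:testA}\\
&(\epsilon_i+\beta_i\eta_i)\Lambda_i\le m(\bar x),\quad\forall\,\bar x\in\D_i.\label{eq:testB}
\end{align}
In particular, if~\eqref{eq:sampled} holds and $h\le\gamma_i\le0$ on $\D_i$, it suffices that
\begin{align}\label{eq:new}
(\epsilon_i+\beta_i\eta_i)\Lambda_i\le\delta+(\bar\alpha-\alpha)|\gamma_i|.
\end{align}
\end{proposition}
\begin{proof}
Let $g$ be $L$-Lipschitz and equal to $f$ at the samples. Take $x\in C_i$ and drop the index. By Proposition~\ref{prop:encl}, $g(x)=a(x)+LWv$ with $\|v\|\le R$. This settles the case~\eqref{eq:testA}.

For~\eqref{eq:testB}, take $\bar x$ as in~\eqref{eq:near}. Lebourg's mean value theorem~\cite[Thm.~2.3.7]{Clarke} gives $\nu$ and $\mu$, evaluated on the segment between the two pairs, such that
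\begin{align*}
\Phi(x,g(x))+m(\bar x)&=\nu^\top\Delta y-\mu^\top\Delta x\\
&=\Delta\xi^\top P^{-1}(A^\top\nu-\mu)\\
&\quad+\Delta e^\top W^{-1}(L\nu-B\mu).
\end{align*}
The second equality uses~\eqref{eq:inverse} and $BP=WB$. By~\eqref{eq:near}, the right side is at most $(\epsilon+\beta\eta)\Lambda\le m(\bar x)$. Finally, \eqref{eq:sampled} gives $m(\bar x)\ge\delta-(\bar\alpha-\alpha)h(\bar x)$, so~\eqref{eq:new} implies~\eqref{eq:testB}.
\end{proof}

For $A_i=0$ we have $\beta_i=0$, $P_i=W_i=I$ and $\Lambda_i\le L_m$. Then~\eqref{eq:net} is the usual net condition, $\eta_i$ plays no role, and \cite[Prop.~2]{MD} is recovered. A poor choice of $a_i$ can make the test fail, but it cannot produce a false certificate.

\subsection{Sample complexity bounds for small time steps}
We now show that the gain over~\eqref{eq:old} is unbounded. We call $\D$ a \emph{single-sample certificate} if, for every $x\in S$, there is one $\bar x\in\D$ such that $\Phi(x,y)\le0$ whenever $\|y-f(\bar x)\|\le L\|x-\bar x\|$. The test~\eqref{eq:old} produces such certificates. So does every test that regards $m$ merely as an $L_m$-Lipschitz function, or $h\circ f$ as an $L_hL$-Lipschitz function.

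\begin{proposition}\label{prop:step}
Fix $h$, $\lambda\ge0$ and $L_F,\delta_0>0$. For $\tau\in(0,1]$, let $f(x)=x+\tau F(x)$ have the Lipschitz bound $L=1+\lambda\tau$. Suppose that $F$ is $L_F$-Lipschitz and that $m\ge\delta_0\tau$ on $S$, where $F$ and $\bar\alpha$ may depend on $\tau$.

$(i)$ Let $\lambda'=\max\{\lambda,5L_F\}$ and $r=\delta_0/(7L_h\lambda')$. Every Euclidean $r$-net $\D$ of $S\oplus3r\B$ is a certificate, and it passes~\eqref{eq:testA} with the bound $L'=1+\lambda'\tau$ in place of $L$. Hence $N^*=O(1)$ as $\tau\to0$.

$(ii)$ Suppose also that $\|F\|\le\bar F$ for a fixed $\bar F$. Suppose that some closed convex set $O$ misses the interior of $S$, and that $O\cap S$ has positive $(n-1)$-dimensional Hausdorff measure. Then single-sample certificates have size $\Omega(\tau^{-(n-1)/2})$. The test~\eqref{eq:sampled}--\eqref{eq:old} with $\alpha\le1/2$ needs $\Omega(\tau^{-(n-1)})$ samples.
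\end{proposition}
\begin{proof}
$(i)$ A certificate for $L'\ge L$ is one for $L$. With $A=I$ we have $P=W=pI$, where $L'p^2=L'-1/L'\in[\lambda'\tau,2\lambda'\tau]$. For each $c\in\D$, take $C=S\cap(c+r\B)$, the model $a(x)=f(c)+x-c$, and the samples $\D\cap(c+5r\B)$. Their residuals in~\eqref{eq:res} are at most $5\tau L_Fr/(L'p)\le pr$. With $\epsilon=\eta=pr$ we get $R\le3pr$, so~\eqref{eq:net} holds. For $x\in C$ and $\|v\|\le R$,
\[
\|a(x)+L'Wv-f(x)\|\le\tau L_Fr+3L'p^2r\le7\lambda'\tau r.
\]
The last quantity equals $\delta_0\tau/L_h$, which proves~\eqref{eq:testA}.

$(ii)$ Covering $O\cap S$ by balls of radius $t$ requires $\Omega(t^{-(n-1)})$ balls. Let $\bar x$ certify $x\in O\cap S$. The ball of radius $L\|x-\bar x\|$ about $f(\bar x)$ then lies in $S$, so its interior misses $O$. Let $c$ be the projection of $f(\bar x)$ onto $O$, and let $d=\|f(\bar x)-c\|$. Then $\|x-\bar x\|\le d\le\operatorname{diam}S$, and convexity of $O$ gives
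\[
\|x-c\|^2\le\|x-f(\bar x)\|^2-d^2\le(d+\tau\bar F)^2-d^2.
\]
Thus the part of $O\cap S$ certified by $\bar x$ lies in a ball of radius $O(\sqrt\tau)$. This proves the first bound.

Since $h=0$ on $O\cap S$, the set $\D_q$ is an $\epsilon_q$-net of $O\cap S$. It therefore contains some $\bar x$ with $|h(\bar x)|\le L_h\epsilon_q$. By~\eqref{eq:sampled} and~\eqref{eq:old}, $L_h\epsilon_q\le\delta\le L_h\tau\bar F+\alpha L_h\epsilon_q$. Hence $\epsilon_q\le2\tau\bar F$, which proves the second bound.
\end{proof}

If $L_F$ were known in advance, a step-independent count would be expected. In part $(i)$, however, $L_F$ is used only to predict when the test succeeds. The validity of the certificate rests on $L$ alone, which bounds the Lipschitz constant of $F$ only by $\lambda+2/\tau$.

\subsection{Certification algorithm}
Algorithm~\ref{alg} builds patches adaptively. It fixes one matrix $A$ on each closed cell $G$ of a grid. A \emph{tile of side $s$} is a set $Q$ such that $PQ$ is a closed axis-aligned cube of side $s$. Splitting a tile appends its $2^n$ subtiles of side $s/2$ to a first-in, first-out queue.

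Let $\N(T)$ be the least number of unit balls that cover a cube of side $T$. The limit
\begin{align}\label{eq:Theta}
\Theta_n:=\lim_{T\to\infty}\N(T)|\B|/T^n
\end{align}
exists and is the density of the thinnest covering of $\R^n$ by equal balls. It satisfies $\Theta_2=2\pi/\sqrt{27}$ and $1\le\Theta_n=O(n\log n)$~\cite{Kershner,Rogers}.

\begin{algorithm}[t]
\caption{Adaptive certifier}\label{alg}
\begin{algorithmic}
\Require $h$, $L$, $L_h$, $\bar\alpha$, grid size $s_0>0$, integer $K\ge2$
\For{each grid cell $G$ of side $s_0$ that meets $S$}
\State 1. Let $A$ be the finite-difference Jacobian of $f$ along the $n$ edges at a vertex of $G$. If $\|A\|>L/(1+s_0)$, reset $A=0$. Queue a root tile of side $\sqrt n s_0$ containing $G$.
\For{each queued tile $Q$, of side $s$, with $C:=Q\cap G\cap S\neq\emptyset$}
\State 2. Sample $f$ at some $c\in C$. If $m(c)<0$, return $c$ as a \textbf{counterexample}. If $m(c)\ge L_m\operatorname{diam}Q$, accept $Q$ and go to the next tile.
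\State 3. Let $a(x)=f(c)+A(x-c)$. Let $R$ be the largest radius in $[s/K,s]$ for which~\eqref{eq:testA} holds. If there is none, split $Q$ and go to the next tile.
\State 4. Cover the cube of side $s+2R$ concentric with $PQ$ by the fewest balls of radius $\epsilon=(1-1/K)R$. Sample $f$ at the preimages of their centers under $P$. Accept $Q$ if~\eqref{eq:res} holds with $\eta=R/(2K)$, and split it otherwise.
\EndFor
\EndFor
\State Return \textbf{success}
\end{algorithmic}
\end{algorithm}

\begin{proposition}
For every $L$-Lipschitz $f$ and all $s_0$ and $K$, Algorithm~\ref{alg} returns success only if its samples form a certificate. It terminates if $\min_Sm\ne0$.
\end{proposition}
\begin{proof}
Acceptance in Step 2 is the case $A=0$ of~\eqref{eq:testB}. In Step 4 we have $\epsilon+(1+\beta)\eta\le R$, so an accepted tile yields a patch that satisfies~\eqref{eq:testA}. If $\min_Sm>0$, Step 2 accepts all sufficiently small tiles. If $\min_Sm<0$, a tile whose set $C$ contains a violating state is never accepted, and Step 2 finds a counterexample once that tile is small enough. For this last case, the queues of the finitely many cells are served in turn.
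\end{proof}

The order in which the cells are served does not affect the sample count when $m>0$ on $S$. Each processed tile costs at most $1+\N(2K+4)$ samples.

\section{Complexity problem}
We now treat the second part of Problem~\ref{prob}. Certification is expensive when the margin is small, so we study sequences of instances whose smallest margin tends to zero.

\begin{assumption}\label{ass}
The instances $(f_k,h_k,\bar\alpha_k)$, $k\in\mathbb N\cup\{\infty\}$, share the bounds $L$ and $L_h$, and the sets $S_k$ are uniformly bounded. For finite $k$, $m_k>0$ on $S_k$. The \emph{contact set} $Z:=\{x\in S_\infty:m_\infty(x)=0\}$ is nonempty. Furthermore:

$(a)$ $\bar\alpha_k\to\bar\alpha_\infty$, $h_k\to h_\infty$ in $C^1$ on compact sets, and $f_k\to f_\infty$ pointwise and in $C^1$ on a neighborhood of $Z$;

$(b)$ $\|Df_\infty\|<L$ on $Z$, and $\nabla h_\infty\ne0$ on $f_\infty(Z)$ and on $\{h_\infty=0\}$.
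\end{assumption}

For example, fix $f$ and $h$ with $f(S)\subset\{h<0\}$, and let $\bar\alpha_k$ decrease to the smallest valid rate, $1-\min_{h(x)<0}h(f(x))/h(x)$. Then $Z$ is nonempty and lies in $\{h<0\}$, and only the smoothness and nondegeneracy conditions remain to be checked. Contact on the boundary arises, for instance, when $\bar\alpha=1$ and one approaches the largest invariant sublevel set.

\subsection{Local estimates}
We call $(x,y)$ \emph{violating} if $x\in S$ and $\Phi(x,y)>0$. The samples that rule out such a pair form the set
\[
E(x,y):=\{z:\|f(z)-y\|>L\|z-x\|\}.
\]
Kirszbraun's theorem~\cite{Kirszbraun} states that an $L$-Lipschitz map from a subset of $\R^n$ to $\R^n$ has an $L$-Lipschitz extension to $\R^n$. Hence some $L$-Lipschitz $g$ satisfies $g(x)=y$ and equals $f$ outside $E(x,y)$. It follows that \emph{every certificate meets $E(x,y)$ for every violating pair}.

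In the proofs below we drop the index $k$. We fix $K$, take $s_0$ small, and then take $k$ large. We write $o(1)$ for quantities whose magnitude has an upper limit in $k$ that tends to zero with $s_0$, uniformly over the cells, tiles and points concerned. We write $O(1)$ for quantities that are bounded in $k$ when $K$ and $s_0$ are fixed.

By $(b)$, $S_\infty$ is the closure of $\{h_\infty<0\}$, so $m_\infty\ge0$ on $S_\infty$. A cell is \emph{critical} if it meets $Z$. On any other cell $G$, compactness shows that $m$ is bounded away from zero on $G\cap S$, uniformly for large $k$. Since $\|P^{-1}\|=O(1)$ by Step 1, Step 2 ensures that these cells cost $O(1)$ samples.

For a critical cell $G$, fix $z_G\in G\cap Z$ and put $V:=z_G+\sqrt{s_0}\B$. Both the finite-difference Jacobian and $Df(x)$, $x\in V$, equal $Df_\infty(z_G)+o(1)$. Their norms are thus at most $\beta_0L$ for a fixed $\beta_0<1$. In particular, $A$ is not reset, and $P^{-1}$ and $W^{-1}$ are bounded independently of $s_0$ and $k$. All tiles and samples of $G$ lie in $V$. Put
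\begin{align*}
\nu&:=\nabla h_\infty(f_\infty(z_G)),& w&:=L\|W\nu\|,\\
b&:=W\nu/\|W\nu\|,&\rho(x)&:=m(x)/w.
\end{align*}
The number $w$ is bounded away from zero and is at most $L_m$. For $x,x'\in V$ and $\|v\|\le\sqrt{s_0}$, integrating the derivatives along segments gives
\begin{align}
&\|f(x)-f(x')-A(x-x')\|=o(1)\|x-x'\|,\label{eq:F1}\\
&\frac{\Phi(x,f(x)+LWv)}{w}=b^\top v-\rho(x)+o(1)\|v\|.\label{eq:F2}
\end{align}
The next result shows that $\rho$ is both the resolution that is needed and the resolution that the algorithm uses.

\begin{proposition}\label{prop:local}
Under Assumption~\ref{ass}, let $G$ be critical.

$(i)$ Let $x\in S$ satisfy $\|x-z_G\|\le\sqrt{s_0}/2$, and let $\rho(x)\le t\le\sqrt ns_0$. There is a violating pair $(x,y)$ such that all $z\in E(x,y)$ satisfy
\[
\|P(z-x)+tB^\top b\|\le(1+o(1))t.
\]

$(ii)$ Let $Q$ be a processed tile of side $s$, and let $\rho_Q=\min_C\rho$. If $Q$ is split, then $\rho_Q\le(1/K+o(1))s$. If $Q$ is accepted in Step 4, then $R=\min\{s,\rho_Q\}+o(1)s$.
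\end{proposition}
\begin{proof}
$(i)$ By~\eqref{eq:F2}, the pair with $y=f(x)+t'LWb$ is violating for some $t'=(1+o(1))t$. Let $z\in E(x,y)$ and $\ell=\min\{\|z-x\|,\sqrt{s_0}/2\}$. The segment from $x$ to $z$ stays in $V$ for a length $\ell$, so
\[
\|f(z)-y\|\le L\|z-x\|-(1-\beta_0)L\ell+Lt'.
\]
Hence $\ell<t'/(1-\beta_0)<\sqrt{s_0}/2$, and therefore $\|z-x\|=\ell$. Now use the coordinates of the model $f(x)+A(\cdot-x)$. We have $e(x,y)=t'b$, and $e(z,f(z))=o(1)t$ by~\eqref{eq:F1}. The difference between the two pairs thus has $\|\Delta e\|=(1+o(1))t$ and $\Delta\xi=P(z-x)+tB^\top b+o(1)t$. By~\eqref{eq:form}, membership of $z$ in $E(x,y)$ means that $\|\Delta\xi\|<\|\Delta e\|$.

$(ii)$ By~\eqref{eq:F1}, $a(x)-f(x)=o(1)s$ on $C$ and at the samples of Step 4. The residuals are then $o(1)s\le R/(2K)$, so Step 4 never splits. By~\eqref{eq:F2}, for any radius $R\le s$,
\[
\max_{x\in C,\ \|v\|\le R}\frac{\Phi(x,a(x)+LWv)}{w}=R-\rho_Q+o(1)s.
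\]
Both claims now follow from the choice of $R$ in Step 3.
\end{proof}

\subsection{Interior contact: the exact constant}
Let $P_x$ and $W_x$ be given by~\eqref{eq:PW} with $A=Df_k(x)$, which exists almost everywhere. We define
\begin{align}\label{eq:J}
J_k:=\int_{S_k}\frac{\det P_x}{|\B|}\left(\frac{L\|W_x\nabla h_k(f_k(x))\|}{m_k(x)}\right)^{\!n}dx.
\end{align}
We denote by $N_k$ the number of samples used by Algorithm~\ref{alg}.

\begin{proposition}\label{prop:sharp}
Suppose that Assumption~\ref{ass} holds and $Z\subset\{h_\infty<0\}$. Then $J_k\to\infty$, and:

$(i)$ $\lim_{k\to\infty}N_k^*/J_k=\Theta_n$.

$(ii)$ For every $\zeta>0$ there is a $K$, depending only on $n$ and $\zeta$, such that $\limsup_kN_k/N_k^*\le1+\zeta$ for all sufficiently small $s_0$.

$(iii)$ Let $\theta<1/2$. Suppose that a randomized adaptive certifier accepts $f_k$ with probability at least $1-\theta$, and accepts each $L$-Lipschitz map that violates the barrier condition with probability at most $\theta$. Its expected sample count $\bar N_k$ on $f_k$ satisfies $\liminf_k\bar N_k/J_k\ge1-2\theta$.
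\end{proposition}
\begin{proof}
Near a point $z\in Z$, we have $m_\infty(x)\le L_h(L+1)\|x-z\|$, and the other factors in~\eqref{eq:J} are bounded away from zero. Fatou's lemma gives $J_k\to\infty$.

Take $K>12$, and let $\zeta_K$ denote quantities that depend only on $n$ and $K$ and vanish as $K\to\infty$. Let $J(X)$ be the integral~\eqref{eq:J} restricted to $X$. For a critical cell $G$, let $G^+$ be the concentric cube of side $3s_0$.

\emph{Size of the tiles.} We have $V\subset S$. Since $z_G$ is an interior minimizer, $\nabla m_\infty(z_G)=0$. Hence, for some positive $\omega=o(1)$, the function $\rho$ is $\omega$-Lipschitz on $V$, and $\rho\le\omega s_0$ on $G^+$ and on the root tile. Every other processed tile is the child of a split tile. By Proposition~\ref{prop:local}$(ii)$,
\begin{align}\label{eq:small}
\rho\le(2/K+o(1))s\le3s/K
\end{align}
on every processed tile of side $s$. Acceptance in Step 2 would require $\rho(c)\ge s$, because $w\le L_m$ and $\operatorname{diam}Q\ge s$. All accepted tiles therefore come from Step 4. They satisfy $s/K\le R\le3s/K$, and $\rho=(1+o(1))R$ on $Q$. On $V$, the integrand of~\eqref{eq:J} is $(1+o(1))\det P/(|\B|\rho^n)$. Since $Q$ has volume $s^n/\det P$,
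\begin{align}\label{eq:JQ}
J(Q)=(1+o(1))(s/R)^n/|\B|.
\end{align}

\emph{Tiles that leave their cell.} An accepted tile satisfies $\operatorname{diam}Q\le c_1\rho(x)$ for all $x\in Q$, with $c_1$ independent of $s_0$ and $k$. In particular, $Q\subset G^+$. If $Q\not\subseteq G$, then $Q$ lies in the layer $\{x\in G^+:\operatorname{dist}(x,H)\le c_1\rho(x)\}$ of one of the $2n$ facet hyperplanes $H$ of $G$.

Consider the line normal to $H$ through $x_0\in H\cap G^+$, and let $\rho_0=\rho(x_0)$. Its points in the layer are within $2c_1\rho_0$ of $x_0$ and have $\rho\ge\rho_0/2$. They contribute at most $2^{n+2}c_1\rho_0^{1-n}$ to the line integral of $\rho^{-n}$. On the other hand, a segment of this line of length $\rho_0/\omega\le s_0$ starting at $x_0$ lies in $G^+$ and has $\rho\le2\rho_0$. It contributes at least $2^{-n}\rho_0^{1-n}/\omega$. By Fubini's theorem, the layers carry only $o(1)J(G^+)$.

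The accepted tiles of $G$ cover $G$ and have disjoint interiors. Moreover, $\sum_GJ(G^+)\le3^nJ_k$, and the non-critical cells contribute $O(1)$ to $J_k$. Consequently,
\begin{align}\label{eq:sum}
\textstyle\sum_QJ(Q)=(1+o(1))J_k.
\end{align}
This holds whether the sum runs over all accepted tiles of critical cells, or only over those contained in their cell.

\emph{Upper bound.} Step 4 uses $\N\big((s/R+2)/(1-1/K)\big)$ samples, where $s/R\ge K/3$. By~\eqref{eq:Theta} and~\eqref{eq:JQ}, this is at most $(\Theta_n+\zeta_K+o(1))J(Q)$.

Step 2 uses one sample per processed tile, and all but $O(1)$ of these tiles lie in $G^+$. Almost every $x$ belongs to at most one tile of each side $s$, and $s\ge K\rho(x)/3$ by~\eqref{eq:small}. Summing a geometric series, the number of processed tiles in $G^+$ is
\[
\sum_Q\int_Q\frac{\det P}{s^n}\,dx\le2\Big(\frac3K\Big)^{n}\int_{G^+}\frac{\det P}{\rho^n}\,dx\le\zeta_KJ(G^+).
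\]
With~\eqref{eq:sum}, we obtain
\begin{align}\label{eq:upper}
N_k^*\le N_k\le(\Theta_n+\zeta_K+o(1))J_k.
\end{align}

\emph{Lower bound.} Let $Q\subseteq G$ be accepted, and let $t=\max_Q\rho=(1+o(1))R$. Let $Q'$ be the cube of side $s-4t$ concentric with $PQ$. For $p\in Q'$, the point $x=P^{-1}(p+tB^\top b)$ lies in $Q$. Proposition~\ref{prop:local}$(i)$ yields a violating pair with
\begin{align}\label{eq:hole}
PE(x,y)\subseteq p+(1+o(1))t\B\subset\operatorname{int}PQ.
\end{align}
Take any certificate, and center balls of radius $(1+o(1))t$ at the images under $P$ of its points in $\operatorname{int}Q$. By~\eqref{eq:hole}, these balls cover $Q'$. By~\eqref{eq:Theta} and~\eqref{eq:JQ}, there are at least $(\Theta_n-\zeta_K-o(1))J(Q)$ of them. Summing with~\eqref{eq:sum} gives $N_k^*\ge(\Theta_n-\zeta_K-o(1))J_k$.

The ratio $N_k^*/J_k$ depends on neither $s_0$ nor $K$. Letting $k\to\infty$, $s_0\to0$ and $K\to\infty$, in this order, proves $(i)$. Then~\eqref{eq:upper} proves $(ii)$.

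\emph{Randomized certifiers.} Let $g$ be the Kirszbraun extension associated with the pair in~\eqref{eq:hole}. With a common random seed, the runs on $f$ and $g$ coincide until a sample falls in $E(x,y)$. On $f$, this event therefore has probability at least $1-2\theta$. Each sample accounts for a set of centers $p$ of volume at most $(1+o(1))|\B|t^n$. Integrating over $p\in Q'$, the expected number of samples in $\operatorname{int}Q$ is at least
\[
\frac{(1-2\theta)(s-4t)^n}{(1+o(1))|\B|t^n}\ge(1-2\theta-\zeta_K-o(1))J(Q).
\]
Summing and passing to the limit as before proves $(iii)$.
\end{proof}

The reduction to Euclidean coverings on small pieces follows the pattern of asymptotic polytope approximation~\cite{Gruber}. Averaging over the location of a violation, and requiring slack in $L$ only near the contact set, have scalar counterparts in~\cite{Zhao}. Part $(iii)$ limits how far the probabilistic bounds of~\cite{MD} can be tightened in this regime.

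\begin{remark}
The pointwise test~\eqref{eq:testB} also accepts the nets built on the critical cells, with $\eta=o(1)R$ taken as the observed residual. Indeed, $\nabla m_\infty(z_G)=0$ gives $\mu=A^\top\nu+o(1)$ in~\eqref{eq:Lambda}. The first term there is $o(1)$ and the second is $w+o(1)$. Since $m(\bar x)=(1+o(1))wR$ and $\epsilon=(1-1/K)R$, condition~\eqref{eq:testB} holds.
\end{remark}

\begin{remark}
Under~\eqref{eq:old}, a sample serves a ball of radius at most $m/L_m$. In~\eqref{eq:J}, it serves an ellipsoid of volume $|\B|\rho^n/\det P$. If the singular values of $A$ are at least $\sigma$, the second volume exceeds the first by a factor of at least
\[
\left(\frac{L+1-\bar\alpha}{L-\sigma^2/L}\right)^{\!n}.
\]
For $L=1.05$, $\sigma=0.95$ and $\bar\alpha=0.05$, this factor is $10.5^n$.
\end{remark}

\subsection{Arbitrary contact}
At a boundary contact, the margin can change by a large factor between neighboring samples, so the reduction to coverings by equal balls fails. We instead compare the algorithm directly with an optimal certificate. The counting argument is of the kind used for well-separated pair decompositions~\cite{Callahan}.

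\begin{proposition}\label{prop:boundary}
Suppose that Assumption~\ref{ass} holds and $n\ge2$. Then $N_k^*\to\infty$. For every $K\ge2$ and all sufficiently small $s_0$,
\[
\limsup_{k\to\infty}N_k/N_k^*\le5\cdot344^n\big(1+\N(2K+4)\big).
\]
For $K=2$, the bound depends only on $n$.
\end{proposition}
\begin{proof}
Let $\D$ be a smallest certificate and $G$ a critical cell, with $G^+$ as before. Distances between points are measured in the norm $\|P\cdot\|$. We consider scales $s\le s_1$, where $s_1$ is a small fixed multiple of $s_0$. Only $O(1)$ tiles are larger.

\emph{Two samples at each scale.} Let $x\in S\cap(G\oplus\frac{s_0}2\B)$ satisfy $\rho(x)\le0.6s$. We claim that $\D\cap G^+$ contains two points that are within $9s$ of $x$ and at least $s$ apart.

We first find $x'\in S$ at a distance between $5s$ and $7s$ from $x$, with $\rho(x')\le s$. By compactness, there is $c_2>0$ such that $\|\nabla h_\infty\|\ge c_2$ on $\{-c_2\le h_\infty\le0\}$. If $h_\infty(z_G)<-c_2$, then $V\subset S$ and $\nabla m=o(1)$ on $V$, so any point at distance $6s$ will do.

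Otherwise, let $\mathbf n=\nabla h_\infty(z_G)$. Since $z_G$ minimizes $m_\infty$ over $S_\infty$, the gradient $\nabla m_\infty(z_G)$ is a multiple of $\mathbf n$, possibly zero. As $n\ge2$, there is $d\perp\mathbf n$ with $\|Pd\|=6s$. Put $x'=x+d-t\mathbf n$. On $V$ we have $\nabla h=\mathbf n+o(1)$ and $\nabla m=\nabla m_\infty(z_G)+o(1)$. A suitable $t=o(1)s$ therefore gives $h(x')\le h(x)$ and $\rho(x')=\rho(x)+o(1)s\le s$.

Now apply Proposition~\ref{prop:local}$(i)$ at scale $s$ to both $x$ and $x'$. Each of them has a point of $\D$ within $(1+\beta_0+o(1))s\le2s$. These two points lie in $G^+$ by the choice of $s_1$, and they prove the claim.

\emph{Counting.} Let $\Pi(s)$ be the largest size of a subset of $\D\cap G^+$ whose points are at least $s$ apart. Let $M(s)$ be the number of split tiles of $G$ of side $s$. By Proposition~\ref{prop:local}$(ii)$, each of them contains a point $x$ as in the claim. These tiles belong to one grid, so we can select at least $M(s)/43^n$ of the points $x$ at pairwise distances above $20s$.

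Start with a set that attains $\Pi(32s)$. It has at most one point within $10s$ of each selected $x$. Remove that point, and insert the two points of the claim. The points of the resulting set are at least $s$ apart, so
\begin{align}\label{eq:tel}
\Pi(s)\ge\Pi(32s)+M(s)/43^n.
\end{align}
Summing over the dyadic sides $s\le s_1$ gives $\sum_sM(s)\le5\cdot43^n|\D\cap G^+|$. A split tile has $2^n$ children, a processed tile costs at most $1+\N(2K+4)$ samples, and a point lies in at most $4^n$ cubes $G^+$. Therefore
\[
N_k\le5\cdot344^n\big(1+\N(2K+4)\big)N_k^*+O(1).
\]

Finally, take points $x_k\in S_k$ that converge to $z_G$, so that $\rho(x_k)\to0$. For large $k$, the claim applies to $x_k$ at any fixed finite set of scales. At each of them, the argument for~\eqref{eq:tel} gives $\Pi(s)\ge\Pi(32s)+1$. Hence $N_k^*\to\infty$, and the term $O(1)$ is negligible.
\end{proof}

The factor does not deteriorate as $\|Df_\infty\|$ approaches $L$. That gap affects only how small $s_0$ and how large $k$ must be.

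\section{Numerical example}
We give an example whose counts can be checked by hand. Let $n=2$, $h(x)=\|x\|-1$, $\tau\in(0,1/2]$, $\bar\alpha=2\tau$, and
\[
f(x)=(1-\tau)\Gamma x+\tau\phi(x).
\]
Here $\Gamma$ is a rotation, and $\phi$ is any $2$-Lipschitz map with $\|\phi\|\le0.1$. We have $L=1+\tau$, $L_h=1$ and $L_m=2-\tau$.

\textbf{Level-set nets:} The margin is at most $2.1\tau$. For any levels and any $\alpha$ and $\delta$, the test~\eqref{eq:old} thus covers the unit disc by discs of radius at most $2.1\tau/(2-\tau)$. Comparing areas, it needs at least $((2-\tau)/(2.1\tau))^2$ samples.

\textbf{Proposed test:} We use one patch with $C=S$ and $a(x)=(1-\tau)\Gamma x$. Then $P=W=pI$ with $p=2\sqrt\tau/L$, and~\eqref{eq:res} holds with $\eta=0.05\sqrt\tau$. The centered $9\times9$ grid of spacing $0.28$ is a Euclidean $0.2$-net of $1.25\B$. With $\epsilon=0.2p$ we get $R\le\sqrt\tau/2$ and $\beta R/p\le1/4$, so~\eqref{eq:net} holds. Since $LpR\le\tau$, the left side of~\eqref{eq:testA} is at most $\tau(\|x\|-1)\le0$. These $81$ samples are therefore a certificate for every $\tau$, and the bound on $\|\phi\|$ has to be checked only at them. Table~\ref{tab} compares the counts.

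\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\hline
$\tau$ & Necessary for~\eqref{eq:old} & Sufficient for~\eqref{eq:testA}\\
\hline
$0.05$ & $345$ & $81$\\
$0.01$ & $8980$ & $81$\\
$0.001$ & $906123$ & $81$\\
\hline
\end{tabular}
\caption{Sample counts obtained from the formulas above.}\label{tab}
\end{table}

\section{Conclusions}
We have extended the sampling-density bound of~\cite{MD} by applying the Lipschitz argument in hyperbolically rotated coordinates. The test needs the same prior information, and it removes the dependence on the time step for the sampled-data systems of Proposition~\ref{prop:step}. Under Assumption~\ref{ass}, it is asymptotically optimal with the exact constant for interior contact, and up to a dimensional factor for arbitrary contact when $n\ge2$. The exact constant for boundary contact remains open, as do the cases of $\|Df\|=L$ on the contact set and of noisy samples.

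\end{document}
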